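# De-Noising with Smoothness Constant One

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Donoho (1995) showed that wavelet soft-thresholding gives an estimate whose Besov and Triebel norms are at most constant multiples of those of the unknown function, and whose risk is within a logarithmic factor of minimax. We construct one estimator for which both factors tend to one. [Smooth]: With high probability, its Lipschitz constant, its total variation, and its classical Sobolev, Hölder, Besov and Triebel seminorms with $p,q\ge1$ simultaneously exceed those of the unknown function by a factor of at most $1+1/\log n$. Every fixed order is covered for large $n$. [Adapt]: It is asymptotically exactly minimax over the corresponding balls. The restriction on $p$ cannot be dropped: over the unit ball of $B^s_{p,\infty}$ with $p<1$, an exactly minimax estimator cannot keep its norm bounded. The main tool is an optimal recovery theorem which replaces coefficient shrinkage by nearly contractive variable-bandwidth smoothing.**

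*Index Terms*— **De-noising, adaptive estimation, exact minimaxity, optimal recovery, variable bandwidth.**

## I. Introduction

We observe
$$d_i=f(t_i)+\sigma z_i,\qquad t_i=i/n,\quad i=0,\dots,n-1,$$
where $n$ is a power of two, $\sigma$ is known, and the $z_i$ are independent $N(0,1)$. Write $Sf=(f(t_i))$, $|x|_n^2=n^{-1}\sum x_i^2$ and $|f|_n=|Sf|_n$. Donoho [7] formulated de-noising as the problem of making $E|\hat f-f|_n^2$ small while keeping $\hat f$, with high probability, no rougher than $f$.

His results concern a wavelet basis on $[0,1]$ as in [2]. Let $s_0$ be the smaller of its regularity and its number of vanishing moments, and let $\mathcal S$ consist of the spaces $B^s_{p,q}$ and $F^s_{p,q}$ with $1/p<s<s_0$. Soft-thresholding has two properties.

- [Smooth]: With probability tending to one, $\|\hat f\|_{\mathcal F}\le C_1(\mathcal F)\|f\|_{\mathcal F}$ for all $\mathcal F\in\mathcal S$.
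- [Adapt]: Over each ball of each $\mathcal F\in\mathcal S$, the maximum risk is at most $C_2\log n$ times the minimax risk.

The second property has been sharpened in isolation, down to the factor $1+o(1)$ for Besov bodies [19]. In the first, $C_1$ comes from passing between a function and its coefficients. Shrinking coefficients can increase a classical measure of smoothness, as the oscillations of thresholded estimates near jumps illustrate [3]. The argument also needs an unconditional basis, so it does not address the Lipschitz constant or the total variation. Our aim is to obtain [Smooth] for the classical measures themselves, with constant tending to one, at no first-order cost in risk.

Let $\Delta_\tau^m v(x)$ be the $m$th difference with step $\tau$, set to zero unless $x,x+m\tau\in[0,1]$.

*Definition:* The scale $\mathcal N$ consists of the following seminorms, with $1\le p,q\le\infty$ and $0<t\le 1$:
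$$
\begin{aligned}
&\text{(Sobolev)} && N(f)=\|f^{(k)}\|_p,\\
&\text{(Besov)} && N(f)=\big\|\,t^{k-s}\|\Delta_t^mf^{(k)}\|_p\big\|_{L^q(dt/t)},\\
&\text{(Triebel, } p<\infty) && N(f)=\Big\|\,\Big\|t^{k-s-1}\int_{-t}^t|\Delta_\tau^mf^{(k)}|\,d\tau\Big\|_{L^q(dt/t)}\Big\|_p .
\end{aligned}
$$
In the first line $k\ge1$, and we put $s=k$, $m=0$. In the others $k\ge0$, $k<s<k+m$ and $s>1/p$. We set $N(f)=\infty$ unless $f$ is continuous and $f^{(k)}\in L^p$. The associated norm is $\|f\|_N=\|f\|_p+N(f)$.

This scale contains the Lipschitz, Hölder and Zygmund constants. It also contains a norm for every space of $\mathcal S$ with $p,q\ge1$. In Section II we write it as an increasing union of subscales $\mathcal N_M$. The next two theorems concern the same estimator $\hat f_n$, constructed in Section V.

*Theorem 1.1 (Smoothing):* There is a sequence $M_n\to\infty$ such that, for every $n$ and every $f$, with probability at least $1-e^{-\sqrt{\log n}}$,
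$$N(\hat f_n)\le\Big(1+\frac1{\log n}\Big)N(f),\qquad \|\hat f_n\|_N\le\Big(1+\frac1{\log n}\Big)\|f\|_N\qquad\forall N\in\mathcal N_{M_n}. \tag{1}$$

The event constructed in the proof depends on $f$ only through $Sf$. Applying (1) to the piecewise linear interpolant of $f$ therefore bounds the total variation of $\hat f_n$ by $1+1/\log n$ times that of $f$, even if $f$ has jumps.

For a class $\mathcal B$, let $R_n(\mathcal B)=\inf_{\hat f}\sup_{f\in\mathcal B}E|\hat f-f|_n^2$. The infimum is over all measurable estimators, smooth or not.

*Theorem 1.2 (Exact Minimaxity):* Let $\mathcal B$ be a centered ball of any radius, either for a norm $\|\cdot\|_N$ with $N\in\mathcal N$, or for the wavelet coefficient (quasi-)norm of a space in $\mathcal S$, where $p,q<1$ are allowed. Then
$$\sup_{f\in\mathcal B}E|\hat f_n-f|_n^2=(1+o(1))\,R_n(\mathcal B).$$

For $p<1$ the two goals conflict, even if [Smooth] is allowed an arbitrary constant.

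*Theorem 1.3 (Obstruction):* Let $\mathcal F=B^s_{p,\infty}\in\mathcal S$ with $p<1$, equipped with its wavelet coefficient quasi-norm, and let $\mathcal B$ be its unit ball. Suppose that estimators $\tilde f_n$ satisfy $\inf_{f\in\mathcal B}\Pr\{\|\tilde f_n\|_{\mathcal F}\le A\}\to1$ for some $A<\infty$. Then
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal B}E|\tilde f_n-f|_n^2\,\big/\,R_n(\mathcal B)>1 .$$

As in [7], we first solve a problem with deterministic noise. There the noise is bounded coefficientwise, and soft-thresholding selects the smallest sequence consistent with the data. Here it is bounded in $L^2$. Sections II and III produce one function which is nearly as smooth as every candidate, in all the senses above. Section IV reduces random noise to this situation. Sections V and VI define the estimator and prove Theorems 1.1 and 1.2. Section VII proves Theorem 1.3, and Section VIII discusses earlier work.

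## II. Measures of Smoothness

Fix $N\in\mathcal N$. For $x$ in a dyadic interval $I$ of length $2^{-j}$, let
$$o_j(f)(x)=\inf_{\deg P<k+m}\ \sup_{3I\cap[0,1]}|f-P|,$$
where $3I$ is the concentric triple of $I$. There is a finite $M$ such that, for all $f$,
$$\|o_j(f)\|_p\le M2^{-js}N(f),\qquad j\ge0, \tag{2}$$
and, if $m\ge1$,
$$\omega_m(f^{(k)},t)_p:=\sup_{|\tau|\le t}\|\Delta_\tau^mf^{(k)}\|_p\le Mt^{s-k}N(f). \tag{3}$$

These facts are standard [5], [17]. Inequality (3) is the embedding into $B^s_{p,\infty}$, modulo polynomials. For Sobolev seminorms, (2) is Taylor's formula. For the others, Whitney's inequality bounds the $\ell^p$ sum of the local $L^p$ approximation errors at level $i$ by a multiple of $2^{-is}N(f)$. Telescoping the local approximants in the supremum norm over $i\ge j$ gives (2), since $s>1/p$.

For an integer $M\ge3$, let $\mathcal N_M$ consist of those $N$ for which $k+m<M$ and (2) holds, and for which, if $m\ge1$, (3) holds and $k+1/M\le s\le k+m-1/M$. These sets increase to $\mathcal N$ and contain every $\|f'\|_p$. Let $\mathcal G_M$ consist of all $N$ and $\|\cdot\|_N$ with $N\in\mathcal N_M$.

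*Conventions:* Until the end of Section V, $M$ is fixed. Put
$$\ell=\log n,\qquad \kappa=e^{-\sqrt\ell},\qquad \xi=\kappa^{1/(2M^2)}.$$
Thus $1/\kappa$ grows faster than any power of $\ell$ and more slowly than any power of $n$. Constants $C$ depend only on $M$, $\sigma$ and any fixed exponents, denoted $A$, in the hypotheses. All assertions hold for $n$ above a threshold depending on the same quantities.

For $G\in\mathcal G_M$ we have $G(u)\le C\|u\|_{C^M}$. By (2) with $j=0$, every $h$ admits a polynomial $P$ of degree less than $M$ with
$$G(P)=0,\qquad \|h-P\|_\infty\le C\,G(h). \tag{4}$$
When $G$ is a norm, $P=0$.

Call two members of $\mathcal G_M$ *neighbors* if they have the same form and the same $k,m$, and their parameters $s,1/p,1/q$ differ by at most $\ell^{-5}$. Fix $N_1,\dots,N_K\in\mathcal N_M$, with $K\le C\ell^{15}$, containing a neighbor of every member of $\mathcal N_M$.

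*Lemma 2.1:* If $G,G'$ are neighbors and $\|u\|_{C^M}\le n^A$, then
$$G(u)\le(1+\ell^{-3})G'(u)+n^{-2}.$$

*Proof:* Consider a Besov or Triebel seminorm. For $A'$ large, the range $t\le n^{-A'}$ contributes at most $n^{-3}$. What remains is a mixed norm of a function $w(x,t)\ge0$ on a rectangle, or on a triangle in the Besov case. Its Lipschitz constant is at most $n^C$.

Take a square grid of mesh $\zeta=n^{-A''}$, with $A''$ large. Let $\bar w$ equal the minimum of $w$ on each square contained in the domain, and zero elsewhere. Then $\bar w\le w\le\bar w\circ\Lambda+n^{-3}$, where $\Lambda$ contracts the domain about its centroid by the ratio $1-C\zeta$. The mixed norms of $w$ and $\bar w$ therefore agree up to a factor $1+n^{-1}$ and an additive $C\ell n^{-3}$.

For such step functions, Hölder's inequality and its inverse show that changing $1/p$ or $1/q$ by $\theta$ changes the norm by a factor of at most $n^{C|\theta|}$. The same is true of $s$, since $t\ge n^{-A'}$. Finally, $n^{C\ell^{-5}}=1+O(\ell^{-4})$. The one-variable version of this argument handles $\|u^{(k)}\|_p$ for $k\ge0$. ∎

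## III. Variable Bandwidth and Optimal Recovery

### A. Nearly Contractive Smoothers

Take the nodes $\vartheta_0=\kappa$ and $\vartheta_i=i/M$, $1\le i\le M$. Let $c_i$ be the Lagrange weights satisfying $\sum c_iP(\vartheta_i)=P(0)$ for $\deg P\le M$. Because $\vartheta_0$ is close to zero, $c_0=1+O(\kappa)$ and $c_i=O(\kappa)$ for $i\ge1$.

Fix a $C^\infty$ probability density $\phi$ with compact support in $(0,1)$. For $0<\delta\le\kappa$ set
$$Q_\delta h(x)=\sum_ic_i\int h\big(x+\vartheta_i\delta(v-x)\big)\phi(v)\,dv .$$
This operator uses only values of $h$ in $[0,1]$, and it reproduces polynomials of degree at most $M$.

A *bandwidth* is a smooth function $\delta:[0,1]\to[n^{-A},\kappa]$ with
$$|\delta^{(l)}|\le\kappa^{M+2}\delta^{1-l},\qquad 1\le l\le M.$$
It defines the smoother $Th(x)=Q_{\delta(x)}h(x)$. We may write $Th=\int h\circ\Phi\,d\mu(\Phi)$, where the maps $\Phi(x)=x+\vartheta_i\delta(x)(v-x)$ and the signed measure $\mu$ satisfy
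$$|\Phi'-1|\le2\kappa,\qquad \|\mu\|\le1+C\kappa. \tag{5}$$

Define $j(x)$ by $\delta(x)\le2^{-j(x)}<2\delta(x)$, and put
$$\mathcal Ae(x)=\delta(x)^{-1}\int_{|y-x|\le\delta(x)}|e(y)|\,dy,$$
with $e$ extended by zero. A change of variables gives $\|\mathcal Ae\|_p\le3\|e\|_p$.

*Lemma 3.1:* For every bandwidth and every $N\in\mathcal N_M$:

(a) $N(Th)\le(1+\xi)N(h)$. Also $\|(Th)^{(l)}\|_p\le(1+\xi)\|h^{(l)}\|_p$ for $0\le l\le M$ and $1\le p\le\infty$.

(b) $N(Te)\le\kappa^{-M-2}\|\delta^{-s}\mathcal Ae\|_p$.

(c) $|Th(x)-h(x)|\le3\,o_{j(x)}(h)(x)$.

*Proof:* Part (c) follows from (5) and polynomial reproduction.

*Derivatives.* The kernel of $Q_\delta$ is supported in $|y-x|\le\delta$. Its derivative $\partial_x^a\partial_\delta^b$ is bounded by $C\kappa^{-a-1}\delta^{-a-b-1}$. By the chain rule, $(Te)^{(l)}$ is a sum of terms
$$(\partial_x^a\partial_\delta^bQ_\delta e)\,\delta^{(l_1)}\cdots\delta^{(l_b)},\qquad a+l_1+\dots+l_b=l,\quad l_i\ge1.$$
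Each is at most $C\kappa^{b(M+2)-a-1}\delta^{-l}\mathcal Ae$. Hence
$$|(Te)^{(l)}|\le C\kappa^{-M-1}\delta^{-l}\mathcal Ae. \tag{6}$$

The terms with $b\ge1$ vanish on polynomials of degree at most $M$. When they are applied to $h$, we may thus subtract its Taylor polynomial of degree $l-1$ at $x$, which bounds them by $C\kappa\,\mathcal A(h^{(l)})$. The term with $b=0$ is $\int(1-\vartheta_i\delta)^l\,h^{(l)}\circ\Phi\,d\mu$. Therefore
$$\|(Th)^{(l)}-T(h^{(l)})\|_p\le C\kappa\|h^{(l)}\|_p. \tag{7}$$
Now (5)–(7) give the second assertion of (a), and the lemma for Sobolev seminorms.

*Differences.* Let $m\ge1$. We use the following bound, valid for both remaining types by Minkowski's inequality. If a function $Y_\tau(x)$ is substituted for the difference in the definition of $N$, the block $t_1/2\le t\le t_1$ contributes at most
$$Ct_1^{k-s}\sup_{|\tau|\le t_1}\|Y_\tau\|_p. \tag{8}$$

For (b), put $Z=\delta^{-s}\mathcal Ae$. If $\delta(x)\le|\tau|$, then $\delta\le2|\tau|$ between $x$ and $x+m\tau$, and we apply (6) with $l=k$ at each node of the difference. Otherwise $\delta\ge\max(|\tau|/2,n^{-A})$ there. In that case we apply (6) with $l=k+m$ in the formula
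$$\Delta_\tau^mv(x)=\tau^m\int_0^m B_m(z)\,v^{(m)}(x+z\tau)\,dz, \tag{9}$$
where $B_m$ is the cardinal B-spline. Together the two cases give
$$\|\Delta_\tau^m(Te)^{(k)}\|_p\le C\kappa^{-M-1}|\tau|^{s-k}\min(1,n^A|\tau|)^{1/M}\|Z\|_p .$$
Summing (8) over dyadic blocks costs a factor $C\ell$, which proves (b).

For (a), put $c=1-\kappa$. When $x,x+m\tau\in[0,1]$, define
$$E_\tau h(x)=\Delta_\tau^m(Th)^{(k)}(x)-\int(\Delta_{c\tau}^mh^{(k)})(\Phi(x))\,d\mu. \tag{10}$$
The point $\Phi(x)+mc\tau$ lies in $[0,1]$ because $c\le1-\vartheta_i\delta(x)$. We claim that
$$\|E_\tau h\|_p\le C\|h^{(k)}\|_p,\qquad \|E_\tau h\|_p\le C\kappa|\tau|^m\|h^{(k+m)}\|_p. \tag{11}$$

The first bound follows from (5) and (7). For the second, let $W=h^{(k+m-1)}$. By (5) and (7), $(Th)^{(k+m)}$ equals $\int(W\circ\Phi)'d\mu$ up to an $L^p$ error $C\kappa\|W'\|_p$. Apply (9) to both terms of (10) and integrate by parts in $z$. Up to an error allowed by (11), the result is
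$$-\tau^{m-1}\iint\big[W(\Phi(x+z\tau))-W(\Phi(x)+cz\tau)\big]\,dB_m(z)\,d\mu .$$
The two arguments of $W$ differ by at most $3m\kappa|\tau|$. The bracket is therefore bounded by $\int_{|y|\le3m\kappa|\tau|}|W'(\Phi(x)+cz\tau+y)|\,dy$, whose $L^p$ norm is at most $C\kappa|\tau|\|W'\|_p$. Since $B_m$ has bounded variation, (11) follows.

The equivalence of the $K$-functional and the modulus of smoothness [5, Ch. 6] gives
$$\inf_v\big(\|h^{(k)}-v\|_p+t^m\|v^{(m)}\|_p\big)\le C\,\omega_m(h^{(k)},t)_p,$$
with $C$ depending only on $m$. Take $t=\kappa^{1/m}|\tau|$. By linearity, (11) and (3),
$$\|E_\tau h\|_p\le C\kappa^{1/M^2}|\tau|^{s-k}N(h).$$

Consider first the range $t\ge n^{-A-1}$ in $N(Th)$. By (8), $E_\tau h$ contributes at most $C\ell\kappa^{1/M^2}N(h)$. The integral in (10) contributes at most $(1+C\kappa)N(h)$, by Minkowski's inequality, (5), and the substitution $(x,t)\mapsto(\Phi(x),ct)$.

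For smaller $t$, subtract a local polynomial in (6) and use (2) to get
$$\|(Th)^{(k+m)}\|_p\le C\kappa^{-M-1}n^{A(k+m-s)}N(h).$$
By (8) and (9), this range contributes at most $C\kappa^{-M-1}n^{-1/M}N(h)$. Adding the three contributions proves (a). ∎

### B. Recovery for One Seminorm

The bandwidth can be chosen to suppress a given error in a given seminorm while hardly moving the signal.

*Lemma 3.2:* Let $N\in\mathcal N_M$, $N(h)\le L$, $\|e\|_2\le\rho$ and $n^{-A}\le\rho/L\le\kappa^{4M+10}$. There is a bandwidth, bounded below by $n^{-AM-1}$, for which
$$N(Te)\le\kappa L,\qquad \|Th-h\|_2\le\kappa^{-3M-13}\rho .$$

*Proof:* Put $\nu=\kappa^{M+3}$ and $\beta=s+1/2-1/p\in[1/2,M+1]$. Define $\delta_*$ and $\delta_{**}$ by
$$\delta_*^s=\delta_{**}^\beta=\kappa^{-2M-8}\rho/L .$$
Both numbers lie in $[n^{-AM},\kappa^2]$. On each dyadic interval $I$ of length $2^{-j}$ set
$$H_j=\frac{2^{js}o_j(h)}{ML},\qquad Z_j=\frac{2^j}{3\rho}\int_{3I}|e| .$$
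Then $\|H_j\|_p\le1$ and $\|Z_j\|_2\le1$. Signal and error exchange roles at $p=2$, so we put
$$(U_j,U_j',a,b,\gamma)=\begin{cases}(H_j,Z_j,p,2,s),&p\le2,\\ (Z_j,H_j,2,p,-s),&p>2.\end{cases}$$
In either case $\|U_j\|_a\le1$ and $\|U_j'\|_b\le1$. Let $1/c=1/a-1/b$ and $\lambda_j=(2^j\delta_*)^\gamma$.

*Mark* an interval $I$ of level $j$ if $U_j^{a/c}>\lambda_j$ on it, with the convention $U_j^0=1$. The union $\Omega_j$ of these intervals satisfies
$$\lambda_j\|1_{\Omega_j}\|_c\le1. \tag{12}$$
Since $U_j\le2^{j/a}$, a marked interval has $|I|>\delta_{**}$ if $p\le2$, and $|I|<\delta_{**}$ if $p>2$. With $I$ ranging over marked intervals, define
$$\delta^\circ(x)=\begin{cases}\min\{\delta_*,\ \inf_I(|I|/2+\nu\operatorname{dist}(x,I))\},&p\le2,\\ \max\{\delta_*,\ \sup_I(4|I|-\nu\operatorname{dist}(x,I))\},&p>2.\end{cases}$$

This function is positive and $\nu$-Lipschitz. Regularize it by a Whitney partition of unity on intervals of length comparable to $\delta^\circ/(100\nu)$, as in [16, Ch. VI]. We obtain a smooth $\delta$ with $\delta^\circ/2\le\delta\le\delta^\circ$ and $|\delta^{(l)}|\le C\nu^l\delta^{1-l}$. It is a bandwidth with the stated lower bound.

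Write $U(x)=U_{j(x)}(x)$, and similarly $U',H,Z$. Let $\lambda(x)=(\delta_*/\delta(x))^\gamma$, which is comparable to $\lambda_{j(x)}$. By construction, the interval of level $j(x)$ containing $x$ is not marked. Hence $U/\lambda\le CU^{a/b}$. Only $C\ell$ levels occur, so
$$\|U/\lambda\|_b\le C\ell. \tag{13}$$

Next,
$$\lambda(x)\le C+C\sup_I\lambda_j\Big(1+\frac{\nu\operatorname{dist}(x,I)}{|I|}\Big)^{-2/c},$$
where the supremum is over marked intervals with $|I|=2^{-j}\ge n^{-AM}/4$. For $p\le2$ this holds because $s\ge1/p\ge2/c$. For $p>2$ it holds because an interval affects $\delta^\circ(x)$ only when $4|I|\ge\delta_*$ and $\nu\operatorname{dist}(x,I)\le4|I|$.

If $c<\infty$, the $c$th power of the term belonging to $I$ has integral at most $3\lambda_j^c|I|/\nu$. Thus (12) gives $\|\lambda\|_c\le C\ell/\nu$, and for $c=\infty$ it gives this directly. By Hölder's inequality,
$$\|\lambda U'\|_a\le C\ell^2/\nu. \tag{14}$$

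In both cases, (13) and (14) say that $\|(\delta/\delta_*)^sH\|_2$ and $\|(\delta_*/\delta)^sZ\|_p$ are at most $\kappa^{-M-4}$. Since $\mathcal Ae\le6\rho Z$, Lemma 3.1 yields
$$\|Th-h\|_2\le\kappa^{-M-5}\delta_*^sL,\qquad N(Te)\le\kappa^{-2M-7}\delta_*^{-s}\rho .$$
These are the claimed bounds. ∎

### C. Recovery for All Seminorms

Let $\mathcal H=\{h:\|h\|_{C^M}\le n^{M+2}\}$.

*Theorem 3.3:* Let $g\in\mathcal H$ and $n^{-1}\le\rho\le1$. There is a $C^\infty$ function $u$ with $\|u-g\|_2\le\kappa^{-C}\rho$ such that
$$G(u)\le(1+\ell^{-2})\,G(h)$$
for every $G\in\mathcal G_M$ and every $h\in\mathcal H$ with $\|h-g\|_2\le\rho$.

*Proof:* Call such an $h$ a *candidate*. We first obtain the factor $1+C\ell^{-3}$ for the seminorms. Let $P_i$ be the $L^2$ projection of $g$ on polynomials of degree at most $i$. Put $r_i=\|g-P_i\|_2$ and $B=\kappa^{-4M-11}$.

*Case 1: $r_M>B\rho$.* By (2) with $j=0$, every candidate has
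$$N(h)\ge(B-1)\rho/M\ge1/n\qquad\forall N\in\mathcal N_M. \tag{15}$$
For $1\le a\le K$, let $L_a$ be the infimum of $N_a$ over the candidates. Choose a candidate $h_a$ with $N_a(h_a)\le(1+\kappa)L_a$.

We choose smoothers $T_1,\dots,T_K$ successively. Write $X_a=T_a\cdots T_1$, with $X_0$ the identity, and note that $(1+\xi)^K\le1+\ell^{-3}$. By Lemma 3.1(a),
$$N_a(X_{a-1}h_a)\le2L_a,\qquad \|X_{a-1}(g-h_a)\|_2\le2\rho .$$
Let $T_a$ be the smoother that Lemma 3.2 supplies for this signal and this error. Its hypothesis holds by (15) and $L_a\le Cn^{M+2}$. Then
$$N_a(X_ag)\le(1+\xi)^a(1+\kappa)L_a+2\kappa L_a,\qquad \|X_ag-X_{a-1}g\|_2\le\kappa^{-C}\rho .$$

Set $u=X_Kg$. Each later smoother increases $N_a$ by a factor of at most $1+\xi$. Hence $N_a(u)\le(1+C\ell^{-3})L_a$ for all $a$. Also $\|u-g\|_2\le K\kappa^{-C}\rho$ and $\|u\|_{C^M}\le2n^{M+2}$. Given $N$ and a candidate $h$, apply Lemma 2.1 to both $u$ and $h$, with a neighbor $N_a$. By (15) the additive errors can be absorbed, and $N(u)\le(1+C\ell^{-3})N(h)$.

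*Case 2: $r_M\le B\rho$.* Let $i$ be the least index with $r_i\le\rho_i:=B^{M+1-i}\rho$, and set $u=P_i$. Every candidate has $\|u-h\|_2\le2\rho_i$. If $N(u)=0$ there is nothing to prove. Otherwise $i\ge k+m\ge1$, and (2) gives
$$MN(u)\ge\|P_i-P_{i-1}\|_2\ge(B-1)\rho_i .$$
Since $u=Q_\kappa h+Q_\kappa(u-h)$, Lemma 3.1 with the constant bandwidth $\kappa$ gives
$$N(u)\le(1+\xi)N(h)+C\kappa^{-2M-3}\rho_i\le(1+\xi)N(h)+\kappa N(u).$$
This settles the seminorms.

*The norms.* In both cases $\|u-g\|_2\le\kappa^{-C_0}\rho$ for a constant $C_0$. If $\|g\|_2\le\kappa^{-C_0-4}\rho$, replace $u$ by zero. Otherwise, for a candidate $h$, the function $w=u-h$ satisfies $\|w\|_2\le4\kappa^4\|h\|_2\le C\kappa^4\|h\|_N$, by (4). It also satisfies $N(w)\le3N(h)$. By Lemma 3.1(c), (2), and the kernel bound,
$$\|w\|_p\le\|w-Q_\kappa w\|_p+\|Q_\kappa w\|_\infty\le C\kappa^{1/M}N(w)+C\kappa^{-2}\|w\|_2\le C\kappa^{1/M}\|h\|_N .$$
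Thus $\|u\|_N\le(1+\ell^{-2})\|h\|_N$. ∎

## IV. A Pilot Estimator

To apply Theorem 3.3 at negligible cost, we need $\rho=n^{-1/2+o(1)}$. In general no estimator comes that close to $f$. It suffices, however, to come that close to some function as smooth as $f$, and convexity makes this possible.

Consider $d=x+\sigma z$ with $x\in\Theta=[-n,n]^n$. For $\Theta'\subset\Theta$, let $R(\Theta')$ be the minimax risk under the loss $|\cdot|_n^2$. Distances between vectors are measured in $|\cdot|_n$. If $\Theta'$ is star-shaped about zero, rescaling shows that multiplying $\sigma$ by $c\ge1$ multiplies this risk by at most $c^2$. Dilating a parameter set by $c\ge1$ also multiplies its minimax risk by at most $c^2$.

*Lemma 4.1:* Let $\Theta_1,\dots,\Theta_H\subset\Theta$ be star-shaped about zero. Let $0<\tau<1$ and $D=2\sigma^2\log(2H)/(n\tau)$. There is a $\Theta$-valued estimator $\hat x$ such that, for all $a$ and all $x\in\Theta_a$,
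$$E\operatorname{dist}(\hat x,\operatorname{conv}\Theta_a)^2\le D,\qquad E|\hat x-x|_n^2\le\frac{R(\Theta_a)}{1-\tau}+D .$$

*Proof:* The $\Theta$-valued estimators form a convex, weakly compact subset of $L^2$ of Gaussian measure. Each left side is convex and weakly lower semicontinuous in the estimator. By the minimax theorem [15], it suffices to satisfy an arbitrary finite convex combination of the inequalities. Group its terms by $a$ and by the type of inequality. We obtain at most $2H$ finitely supported priors $\pi_i$, and need only satisfy the relevant inequality on average under each.

Let $Y_t=tx+W_t$ for $0\le t\le t_*=\sigma^{-2}$, where $W$ is standard Brownian motion in $\mathbb R^n$. The endpoint $Y_{t_*}$ is sufficient and may be identified with $t_*d$. Let $m_i(t)$ be the posterior mean under $\pi_i$ at time $t$. Let $\bar m(t)$ be the posterior mean under the equal mixture of the priors.

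In its own filtration, $Y$ has the posterior mean as its drift. Girsanov's theorem therefore gives the mismatch identity [18]: the relative entropy of the law of $Y$ under $\pi_i$ with respect to its law under the mixture is
$$\frac n2\int_0^{t_*}E_i|m_i(t)-\bar m(t)|_n^2\,dt .$$
This is at most $\log(2H)$, because the likelihood ratio is at most $2H$.

Choose $t$ uniformly in $[(1-\tau)t_*,t_*]$. Then $E_i|m_i(t)-\bar m(t)|_n^2\le D$. If $\pi_i$ is supported on $\Theta_a$, then $m_i(t)\in\operatorname{conv}\Theta_a$, and
$$E_i|\bar m(t)-x|_n^2=E_i|m_i(t)-x|_n^2+E_i|m_i(t)-\bar m(t)|_n^2\le\frac{R(\Theta_a)}{1-\tau}+D .$$
By Jensen's inequality, $\hat x=E[\bar m(t)\mid Y_{t_*}]$ satisfies all the averaged inequalities. ∎

## V. From Samples to Functions

### A. Interpolation

For $x\in\mathbb R^n$, define $\Pi x$ on $[t_i,t_i+1/n)$ as the polynomial of degree at most $M$ which interpolates $M+1$ consecutive entries of $x$, including the $i$th. Put
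$$J=Q_{\delta_0}\Pi,\qquad \delta_0=\kappa^{-M(M+4)}/n,\qquad V(x)^2=n^{-1}\sum_i(x_{i+1}-x_i)^2 .$$

*Lemma 5.1:* We have $\|Jx\|_2\le C|x|_n$ and $\|Jx\|_{C^M}\le n^M\max_i|x_i|$. Moreover,
$$G(JSf)\le(1+2\xi)G(f)\qquad\forall G\in\mathcal G_M, \tag{16}$$
$$|SJx-x|_n+n^{-1}\|(Jx)'\|_2\le\kappa^{-C}V(x). \tag{17}$$

*Proof:* The first two bounds follow from Lemma 3.1(a) and (6).

The operator $\Pi$ is local, bounded in the supremum norm, and exact on polynomials. Hence (2) gives $\|\Pi Sf-f\|_p\le Cn^{-s}N(f)$. By Lemma 3.1, the function $e=Q_{\delta_0}(\Pi Sf-f)$ satisfies $\|e\|_p\le\kappa N(f)$ and
$$N(e)\le C\kappa^{-M-2}(n\delta_0)^{-s}N(f)\le\kappa N(f).$$
Since $JSf=Q_{\delta_0}f+e$, Lemma 3.1(a) gives (16).

Finally, $J$ reproduces constants and uses at most $\kappa^{-C}$ consecutive entries at each point. Subtract one of those entries from the others, and bound the differences by the sum of $|x_{i+1}-x_i|$ over the window. Then (6) and the Cauchy–Schwarz inequality give (17). ∎

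### B. The Estimator

We apply Lemma 4.1 to a list of sets of two kinds.

*Smoothness sets.* For $x\in\Theta$ let
$$\mathcal K(x)=\big\{x'\in\Theta:\ G(Jx')\le n^{-2}\lceil n^2G(Jx)\rceil\ \text{ for } G=N_a,\ \|\cdot\|_{N_a},\ a\le K\big\}.$$
This is a compact convex set containing $x$ and zero. At most $\exp(C\ell^{16})$ distinct sets arise.

*Risk sets.* Give each ball in Theorem 1.2 the parameter $(s,1/p,1/q,\log\text{radius})$, and divide $[-\ell,\ell]^4$ into cells of side at most $\ell^{-5}$. For each cell, type of norm, and integers $k,m,M'\le\ell$, take the union of $S\mathcal B\cap\Theta$ over the corresponding balls with $N\in\mathcal N_{M'}$. Do the same for each cell and each of the two types of wavelet norm. Discard empty unions. At most a fixed power of $\ell$ sets arise.

Thus $\log(2H)\le\ell^{17}$. The estimator has three steps.

1) Take $\hat x$ from Lemma 4.1 with $\tau=1/\ell$, and round its entries to multiples of $1/n$.
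2) Put $g=J\hat x$, and take $u$ from Theorem 3.3 with $\rho=\kappa^{-2}n^{-1/2}$.
3) Return $\hat f_n=u$ if $\max_i|d_i|\le n/2$, and $\hat f_n=0$ otherwise.

Only finitely many $g$ occur, so $\hat f_n$ is measurable. For every listed set $\Theta'$ and every $x\in\Theta'$,
$$
\begin{aligned}
\big(E\operatorname{dist}(\hat x,\operatorname{conv}\Theta')^2\big)^{1/2}&\le\ell^{10}n^{-1/2},\\
\big(E|\hat x-x|_n^2\big)^{1/2}&\le(1+1/\ell)R(\Theta')^{1/2}+\ell^{10}n^{-1/2}.
\end{aligned} \tag{18}
$$

Theorem 3.3 with $h=g$ gives $\|u'\|_2\le2\|g'\|_2$. Combine this with (17) and the elementary inequality $|w|_n\le\|w\|_2+n^{-1}\|w'\|_2$, applied to $w=u-g$. Since $\kappa^{-C}\le\exp(\ell^{2/3})$ for large $n$,
$$|Su-\hat x|_n\le\exp(\ell^{2/3})\big(n^{-1/2}+V(\hat x)\big). \tag{19}$$

For each $M$, these bounds and those of Section VI-A hold when $n\ge n_0(M)$, a threshold independent of $f$. We now take $M=M_n$, the largest $M\le n$ with $n_0(M)\le n$. Then $M_n\to\infty$, and the bounds (18) and (19) do not involve $M_n$. For the finitely many $n$ with no such $M$, put $M_n=3$ and $\hat f_n=0$.

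## VI. Proofs of Smoothing and Minimaxity

### A. Proof of Theorem 1.1

Let $x=Sf$. If $x\notin\Theta$, Step 3 returns zero except with probability at most $e^{-n^2/(8\sigma^2)}\le\kappa$, and zero satisfies (1).

Suppose $x\in\Theta$. By (18) and Markov's inequality, outside an event of probability $\kappa^2\ell^{20}\le\kappa$ there is an $x'\in\mathcal K(x)$ with $|x'-\hat x|_n\le\kappa^{-1}n^{-1/2}$. Put $h=Jx'$. Then $\|h-g\|_2\le\rho/2$ and $\|h\|_{C^M}\le n^{M+1}$.

Apply Lemma 2.1 to $h$ and to $Jx$, and use the definition of $\mathcal K(x)$ and (16). This gives
$$G(h)\le(1+\ell^{-2})G(f)+4n^{-2}\qquad\forall G\in\mathcal G_M .$$

To remove the additive term, fix $G$, take $P$ from (4), and put
$$h_G=h-\theta(h-P),\qquad \theta=\min\{1,\,4n^{-2}/G(h)\},$$
with $\theta=1$ if $G(h)=0$. Then $G(h_G)=(1-\theta)G(h)\le(1+\ell^{-2})G(f)$. Also $\|h_G-h\|_2\le Cn^{-2}\le\rho/2$, and $h_G\in\mathcal H$ because $\|P\|_{C^M}\le Cn^{M+1}$.

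Each $h_G$ is therefore a candidate in Theorem 3.3. Consequently
$$G(u)\le(1+\ell^{-2})^2G(f)\le(1+1/\ell)G(f)$$
for all $G\in\mathcal G_M$ on the same event. ∎

*Remark:* On this event we also have $\|\hat f_n\|_N\le C_1(N)\|f\|_N$ for all $N\in\mathcal N$, with $C_1(N)$ independent of $n$ and $f$. This is the form used in [7]. Indeed, a given $N$ lies outside $\mathcal N_{M_n}$ for only finitely many $n$. For each of these, $\hat f_n$ takes finitely many smooth values. By (1), applied to the linear interpolant, a nonzero value forces $\|f\|_\infty$, and hence $\|f\|_N$, to exceed a positive constant.

### B. Proof of Theorem 1.2

Fix $\mathcal B$, with smoothness index $s$, and let $r=2s/(2s+1)$. The usual hypercube of disjoint smooth bumps gives $R_n(\mathcal B)\ge cn^{-r}$; see [10], [14]. Constants may now depend on $\mathcal B$.

Let $\Theta'$ be the risk set of the cell containing $\mathcal B$. For a classical norm, use a fixed $M'$ with $N\in\mathcal N_{M'}$. For large $n$ this set is on the list and contains $S\mathcal B$. We claim that every $f$ in the union of balls defining $\Theta'$ is within $n^{-2}$, in the supremum norm, of a member of $(1+o(1))\mathcal B$. There are three cases.

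- For a wavelet norm, truncate $f$ at level $A\ell$ with $A$ large. The error is at most $n^{-2}$ because $s-1/p$ is bounded below in the cell. As in Lemma 2.1, the (quasi-)norm of the truncated sequence varies across the cell by a factor of at most $n^{C\ell^{-5}}$.
- For a classical norm with $s>1/p$, use $Q_\delta f$ with $\delta=n^{-A}$, constructed with $M'$ in place of $M$. By (2) and Lemma 3.1(c), the error is at most $C\delta^{s-1/p}$. Lemma 3.1(a), (6) and Lemma 2.1 control the norm.
- The only remaining space is $W_1^1$. Here $f$ itself suffices, since $\|\cdot\|_1\le\|\cdot\|_p$.

A perturbation of size $n^{-2}$ changes the law of the data by $O(n^{-3/2})$ in total variation. As $\mathcal B$ is uniformly bounded, estimators may be clipped to make the loss bounded. With the scaling bound of Section IV, the claim gives
$$R(\Theta')\le(1+o(1))R_n(\mathcal B). \tag{20}$$

Next, there is an $s_1>r/2$ with $V(Sf)\le Cn^{-s_1}$ on $\mathcal B$. For $W_1^1$ take $s_1=1/2$. Otherwise $\mathcal B$ is bounded in $B^{s_1}_{p_1,\infty}$, where $p_1=\max(p,2)$, for some $s_1$ with $\max(r/2,1/p_1)<s_1<1$. Then (2), with $k=0$, $m=1$ and $2^j=n$, gives the bound.

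By the claim and the convexity of $V$, the same bound holds on $\operatorname{conv}\Theta'$. Since $V(x)\le2|x|_n$, (18) and (19) imply, uniformly over $\mathcal B$,
$$\big(E|Su-\hat x|_n^2\big)^{1/2}\le n^{o(1)}\big(n^{-1/2}+n^{-s_1}\big)=o(n^{-r/2}).$$
Step 3 changes the risk by an exponentially small amount. The theorem follows from (18), (20) and the triangle inequality. ∎

## VII. The Obstruction for $p<1$

A nearly minimax estimator must be close to the posterior mean under a nearly least favorable prior. For $p<1$ that posterior mean has a much larger $p$th moment than the prior.

### A. One Coordinate

Let $Y=\theta+Z$ with $Z\sim N(0,1)$ and $\theta\sim\pi$. Write $m_\pi$ for the posterior mean and $b(\pi)$ for the Bayes risk. Following [8], let $b^*(a)$ be the supremum of $b(\pi)$ over compactly supported priors with $\int|\theta|^pd\pi\le a$. Since $b$ is concave, symmetric priors suffice, and $b^*$ is concave and thus continuous on $(0,\infty)$.

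We have $b^*(a)/a\to\infty$ as $a\to0$. Indeed, for fixed $\mu$, the symmetric prior with mass $a\mu^{-p}$ on $\{\pm\mu\}$ and the rest at zero has Bayes risk asymptotic to $a\mu^{2-p}$.

*Lemma 7.1:* Let $0<p<1$. There is a $c>0$ such that the following holds for all small $a$. First, $b^*(a)\le Ca\log(1/a)$. Second, suppose $\pi$ is symmetric and compactly supported, with $\int|\theta|^pd\pi\le a$ and $b(\pi)\ge b^*(a)/2$. Then there are $v,w\in(0,1]$ with
$$\Pr\{|m_\pi(Y)|>2v\}\ge w,\qquad wv^p\ge a^{1-c}.$$

*Proof:* Put $L=\log(1/a)$ and $\mu_0^2=2Lp^{-1/2}$. Consider hard thresholding at $(2Lp^{-1/4})^{1/2}$. For small $a$, its risk is at most $|\theta|^p+a$ when $|\theta|\le1$, at most $2$ when $|\theta|\ge\mu_0$, and at most $1+\mu_0^2$ in between. Hence
$$b(\pi)\le4a+(1+\mu_0^2)\,\pi\{1\le|\theta|\le\mu_0\}.$$
This proves the first assertion. Under the hypotheses of the second, it also yields a $\mu\in[1,\mu_0]$ with $\pi[\mu,\mu+1]\ge e^{-L-o(L)}$. Here and below $o(L)$ is uniform in $\pi$.

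By symmetry,
$$m_\pi(y)=\frac{\int\theta\sinh(\theta y)e^{-\theta^2/2}d\pi}{\int\cosh(\theta y)e^{-\theta^2/2}d\pi}.$$
Let $y\in[p\mu,p\mu+1]$, and let $X$ be the part of the denominator coming from $|\theta|\ge1$. The numerator is at least $X\tanh p$, and the denominator is at most $e^y+X$. Also $X\ge e^{-L+(p-1/2)\mu^2-o(L)}$. Since $\pi[-1,1]\ge1/2$, we may take
$$v=e^{-o(L)}\min\{1,e^{-L+(p-1/2)\mu^2}\},\qquad w=e^{-p^2\mu^2/2-o(L)} .$$
Using $\mu^2/2\le L/\sqrt p$, we find
$$-\log(wv^p)\le L\max\{p^{3/2},\ p+\sqrt p\,(1-p)\}+o(L).$$
Both entries of the maximum are less than one. ∎

### B. Proof of Theorem 1.3

The quasi-norm is $\sup_j2^{j\beta}\|\alpha_{j\cdot}\|_{\ell^p}$, where $\beta=s+1/2-1/p>1/2$. The scaling coefficients count as one additional level, which contributes $O(1/n)$ to the risk.

*Reduction to sequences.* Choose $\gamma$ with $\max\{1/(2\beta),1/(2s+1)\}<\gamma<1$. Let $\mathcal V$ be the span of the levels with $2^j\le n^\gamma$, and let $f_{\mathcal V}$ be the projection of $f$ on it.

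Level $j$ of a wavelet series has sample norm at most $C\max(1,2^j/n)^{1/2}\|\alpha_{j\cdot}\|_{\ell^2}$. Thus, on bounded subsets of $\mathcal F$,
$$|f-f_{\mathcal V}|_n=O(n^{-\gamma\beta}),\qquad\gamma\beta>1/2. \tag{21}$$
The likelihood ratio of $f$ to $f_{\mathcal V}$ is consequently $1+o(1)$ outside an event of probability $o(1/n)$. It follows that $R_n(\mathcal B)\sim R_n(\mathcal B\cap\mathcal V)$.

Bernstein's inequality $\|h'\|_2\le Cn^\gamma\|h\|_2$ gives $|h|_n=(1+o(1))\|h\|_2$ uniformly on $\mathcal V$. For $f\in\mathcal V$, the least squares coefficients are sufficient and Gaussian with mean $\alpha$. Their covariance lies between $\epsilon^2I$ and $(1+o(1))\epsilon^2I$, for some $\epsilon\sim\sigma/\sqrt n$.

Put $a_j=(\epsilon2^{j(s+1/2)})^{-p}$. The constraint at level $j$ reads $2^{-j}\sum_k|\alpha_{jk}/\epsilon|^p\le a_j$. As in [10], the minimax theorem, coordinatewise estimation and the concavity of $b^*$ give
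$$R_n(\mathcal B)\le(1+o(1))\,\epsilon^2\sum_j2^jb^*(a_j).$$

Suppose that the risk ratio in the theorem tends to one along a subsequence. Let $j_*$ be the first level with $a_j\le1$. Along a further subsequence, $a_{j_*+i}\to a^{(i)}=a^{(0)}2^{-ip(s+1/2)}$ with $a^{(0)}>0$. Since $p(s+1/2)>1$, Lemma 7.1 and $b^*\le1$ justify dominated convergence. Therefore
$$R_n(\mathcal B)\le\epsilon^22^{j_*}(\Sigma+o(1)),\qquad \Sigma=\sum_{i\in\mathbb Z}2^ib^*(a^{(i)})<\infty. \tag{22}$$

*A prior.* Fix $i_0\ge0$ so large that Lemma 7.1 applies to $a=a^{(i_0)}$ and $a^{-c}\ge4A^p$. Given $\eta>0$, choose a finite set of indices $i$ containing $i_0$. Choose symmetric compactly supported priors $\pi_i$, with $p$th moments strictly below $a^{(i)}$, so that
$$\sum_i2^ib(\pi_i)\ge\Sigma-\eta,\qquad b(\pi_{i_0})\ge b^*(a)/2 .$$
Draw the $\alpha_{j_*+i,k}/\epsilon$ independently from $\pi_i$, and set all other coefficients to zero. For large $n$ the resulting $f$ lies in $\mathcal V$, and it lies in $\mathcal B$ with probability tending to one. The data can be generated by adding independent noise to a linear image of the observations $Y=\alpha/\epsilon+Z$, where $Z$ is standard white noise.

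Let $\tilde\alpha$ be the least squares coefficients of $\tilde f_n$ in $\mathcal V$, restricted to the chosen levels. Clip each to the convex hull of the support of the corresponding coordinate of $\alpha$. Then
$$|\tilde f_n-f|_n^2\ge(1-o(1))\|\tilde\alpha-\alpha\|_{\ell^2}^2,$$
and the right side is always $O(\epsilon^22^{j_*})$. Its contribution from the event $f\notin\mathcal B$ is thus negligible. By orthogonality of the posterior mean, with $j=j_*+i_0$,
$$\sup_{\mathcal B}E|\tilde f_n-f|_n^2\ge\epsilon^22^{j_*}(\Sigma-\eta-o(1))+E\sum_k\big(\tilde\alpha_{jk}-\epsilon\,m_{\pi_{i_0}}(Y_{jk})\big)^2. \tag{23}$$

*The excess risk.* Take $v,w$ from Lemma 7.1 for $\pi_{i_0}$. With probability tending to one, at least $7w2^j/8$ of the posterior means in (23) exceed $2v$ in modulus.

With probability tending to one we also have $\|\tilde f_n\|_{\mathcal F}\le A$. On that event, the number of wavelet coefficients of $\tilde f_n$ at level $j$ exceeding $v\epsilon$ in modulus is at most
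$$A^pa_j2^j/v^p\le(w/4+o(1))2^j .$$
By (21), the least squares coefficients differ from these coefficients by $o(\epsilon)$, and clipping only reduces their moduli.

At least $w2^j/2$ terms of the sum in (23) therefore exceed $v^2\epsilon^2/4$. Since $wv^2\ge(wv^p)^{2/p}\ge a^{2/p}$,
$$\sup_{\mathcal B}E|\tilde f_n-f|_n^2\ge\epsilon^22^{j_*}\big(\Sigma-\eta+a^{2/p}/8-o(1)\big).$$
The number $a$ was fixed before $\eta$. Taking $\eta<a^{2/p}/8$ and comparing with (22) contradicts the assumption on the risk ratio. ∎

## VIII. Discussion

### A. Scope

Theorems 1.1 and 1.2 are existence results. The pilot comes from a minimax theorem, and no fast algorithm or useful finite-sample threshold is claimed. We do not know whether the factor in (1) can be made exactly one.

Soft-thresholding has the smoothing property, with a constant, also when $\min(p,q)<1$. We do not claim this for $\hat f_n$. Theorem 1.3 shows that no estimator satisfying Theorem 1.2 can have it throughout that range. The case $q<1\le p$ remains open.

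### B. Earlier Work on Risk

SureShrink [9] removed the logarithm from the risk bound, and Donoho and Johnstone [10] studied the exact minimax risk over Besov bodies. Zhang [19] constructed an empirical Bayes estimator which is exactly adaptive over Besov bodies in the sequence model, including those with $p<1$. None of these risk theorems includes the side condition [Smooth].

Adaptation at a negligible additive cost is a familiar consequence of aggregation [14], and the second inequality of Lemma 4.1 is of that kind. The contribution of Theorem 1.2 is that it holds for an estimator satisfying (1).

### C. Earlier Work on Smoothness

Haltmeier and Munk [12] extended the argument of [7] to frames and calibrated the threshold by extreme value theory. Their smoothness bounds still rest on coefficientwise shrinkage.

For one functional chosen in advance, constant one is obtained by minimizing it over a confidence region. This principle appears in [6], and in the multiscale methods of Davies, Kovac and Meise [4] and of Grasmair, Li and Munk [11]. The minimizer depends on the functional, whereas Theorem 1.1 provides one function for all of them.

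Several tools in Section III are classical. Mollifiers with variable step are treated by Burenkov [1]. Stopping-time constructions of near-minimizers, with bounds up to constant factors, are developed by Kislyakov and Kruglyak [13]. What is needed here in addition is the factor $1+\xi$ of Lemma 3.1, valid for all the seminorms at once. It allows them to be corrected one after another without undoing the earlier corrections.
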